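# The Limits of MDP-DMED: Optimal Regret for Almost Every MDP and Polynomial Regret for Rational Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far the guarantees of MDP-DMED can be improved. Cowan, Katehakis and Pirutinsky (2019b) reduced the index of this algorithm to a single equation and suggested, on numerical evidence, that it is asymptotically optimal. We show that the answer depends on the arithmetic of the Markovian decision process (MDP). For almost every transition law, the regret meets the logarithmic bound of Burnetas and Katehakis (1997). For every rational MDP satisfying two simple conditions, the regret is $\Omega(\sqrt T)$. The exponent $1/2$ is exact when there are no ties and at most two actions per state, and in particular on the example used to test the algorithm. With tied sub-optimal actions, the exponent can be arbitrarily close to $1$. Changing the order in which actions are served restores optimality everywhere, with the same index.

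## 1 Introduction

MDP-DMED (Cowan et al., 2019a,b) estimates how often each apparently sub-optimal action should be sampled. It takes the apparently best action only when all these quotas are met. Cowan et al. (2019b), henceforth CKP, show that each quota can be computed from one scalar equation. They describe the algorithm as possibly optimal and leave a proof to future work.

We settle this question. The algorithm is optimal outside a set of transition laws of measure zero. However, that set contains essentially every non-trivial instance with rational data, and no bound $O(T^{1-\varepsilon})$ with fixed $\varepsilon>0$ holds for all instances.

The cause is a coincidence that we call a *resonance*. The estimated value of the optimal action can equal the true value of a sub-optimal one. The optimal action may then lead by a vanishing margin, so that its rival's quota is never met. The leader is not sampled, and its estimate is not corrected.

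### 1.1 Related Work

Burnetas and Katehakis (1997) proved the logarithmic lower bound and attained it with an index policy. Our positive results use their idea of policy improvement over well-sampled actions, as did Tewari and Bartlett (2008). DMED is due to Honda and Takemura (2010). Their bandit algorithm cycles through a list that includes the leader, so it does not have the defect studied here.

Other algorithms built on the lower bound also have safeguards. OSSB (Combes et al., 2017) and DEL (Ok et al., 2018) use forced estimation, although the experiments on OSSB switch it off. IMED-RL (Pesquerel and Maillard, 2022) adds a logarithmic count term to its index. Boone and Maillard (2025) extend the lower bound to communicating MDPs, and cite Pirutinsky (2020) for the DMED approach. We have not consulted that dissertation, and our statements concern the rule published in CKP.

Plug-in rules are known to be fragile. Garivier and Kaufmann (2016) note that they may abandon an underestimated arm. Jourdan et al. (2022) observe that a greedy identification rule performs poorly when means are tied. Fan and Glynn (2021) show that optimized bandit algorithms have heavy regret tails. We know of no earlier result in which a learning rule is exactly optimal almost everywhere and has polynomial expected regret at rational instances.

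The exponent $1/2$ is the classical persistence exponent of a centered random walk. Our martingale treatment follows the approach commonly used for conditioned walks, as in Denisov and Wachtel (2015).

### 1.2 Paper Structure

Section 2 formulates the problem and Section 3 defines the algorithms. Section 4 states the results, and Section 5 applies them to examples, including that of CKP. Section 6 lists what remains open. The theorems are proved in Appendix A, using lemmas collected in Appendix B.

## 2 Formulation

We use the model of CKP. The state space $S$ has $d\ge2$ elements, the action sets $A(x)$ are finite, and some state has more than one action. The rewards $R=[r_{x,a}]$ are known. The transition law $P=[p^a_x]$ is unknown, and each row $p_x^a$ lies in the set $\Theta$ of strictly positive probability vectors on $S$.

The state in round $t$ is $X_t$. The counts $N_x(t)$, $N_x^a(t)$ and $N^a_{x,y}(t)$ record the visits, actions and transitions before round $t$. The regret $R_\pi(T)$ is the largest expected reward attainable in $T$ rounds when $P$ is known, minus the expected reward of $\pi$.

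### 2.1 Stationary Policies and the Asymptotic Bound

A stationary deterministic policy $\sigma$ has a stationary law $\mu^\sigma$, a gain $\phi^\sigma$, and a value vector $v^\sigma$, normalized to vanish at a fixed state. They satisfy $\phi^\sigma+v^\sigma_x=r_{x,\sigma(x)}+p_x^{\sigma(x)}\cdot v^\sigma$. Define the *advantages*

$$\alpha^\sigma(x,a;q)=r_{x,a}+q\cdot v^\sigma-\phi^\sigma-v^\sigma_x,\qquad \alpha^\sigma(x,a)=\alpha^\sigma(x,a;p_x^a).$$

Averaging over $\mu^{\sigma'}$ gives the standard identity

$$\phi^{\sigma'}-\phi^\sigma=\sum_x\mu_x^{\sigma'}\alpha^\sigma(x,\sigma'(x)).\tag{1}$$

A pair $(x,a)$ is *improving* for $\sigma$ if $\alpha^\sigma(x,a)>0$. By (1), a policy is optimal exactly when it has no improving pair. For an optimal policy $\sigma^*$, write $\phi^*,v^*$ for its gain and values, and put $\Delta(x,a)=-\alpha^{\sigma^*}(x,a)$.

With $\mathbf I$ the Kullback–Leibler divergence and $\inf\emptyset=\infty$, let

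$$D(p,v,\rho)=\inf\{\mathbf I(p,q):q\in\Theta,\ q\cdot v\ge\rho\},\qquad \mathbf K_{x,a}=D(p_x^a,v^*,\phi^*+v_x^*-r_{x,a}).$$

Burnetas and Katehakis (1997) show that every policy satisfies

$$R_\pi(T)=\sum_{x,a}\mathbb E[N_x^a(T)]\,\Delta(x,a)+O(1).\tag{2}$$

They also show that any policy with subpolynomial regret for all $P$ satisfies

$$\liminf_T\frac{R_\pi(T)}{\ln T}\ge C^*(P):=\sum_{\Delta(x,a)>0}\frac{\Delta(x,a)}{\mathbf K_{x,a}}.$$

We call $\pi$ *asymptotically optimal at $P$* if $\limsup_T R_\pi(T)/\ln T\le C^*(P)$.

### 2.2 Ties and Resonances

Let $Q_n$ be the set of vectors $((k_y+1)/(n+d))_{y\in S}$, where the $k_y$ are non-negative integers with sum $n$. These are the possible estimates of a row after $n$ samples. Their union is the set of rational points of $\Theta$.

- $P$ is *tie-free* if $\alpha^\sigma(x,a)\ne0$ for all $\sigma$, $x$ and $a\ne\sigma(x)$. By (1), this holds if all stationary policies have different gains, and it makes the optimal policy unique.
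- $P$ is *non-resonant* if there are $c,\kappa>0$ such that $|\alpha^\sigma(x,a;q)|\ge c(n+1)^{-\kappa}$ for all $\sigma$, $x$, $a\ne\sigma(x)$, $n$ and $q\in Q_n$.
- $R$ is *degenerate* if two different stationary policies both earn one and the same constant reward in every state. In that case no $P$ is tie-free.

## 3 Algorithms of DMED Type

### 3.1 The MDP-DMED Algorithm

In round $t$, the algorithm forms the following quantities.

- The transition estimates are $\hat p^a_{x,y}=(N^a_{x,y}(t)+1)/(N_x^a(t)+d)$.
- An action is *good* at $x$ if $N_x^a(t)\ge(\ln N_x(t))^2$. If no action qualifies, all are good. CKP display this set for the current state. As in Burnetas and Katehakis (1997), we form it at every state.
- The values $\hat\phi_t,\hat v_t$ solve the optimality equations of the estimated MDP restricted to good actions. Let $\sigma_t$ be a policy attaining the maxima in these equations.

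At $x=X_t$, put $\hat L_t(a)=r_{x,a}+\hat p_x^a\cdot\hat v_t$. The *leader* $\hat a_t$ maximizes $\hat L_t$ over $A(x)$, and the other actions are *challengers*. For a challenger, put

$$\tilde{\mathbf K}_t(a)=D\big(\hat p^a_x,\hat v_t,\hat L_t(\hat a_t)-r_{x,a}\big),\qquad D_t(a)=\frac{\ln t}{\tilde{\mathbf K}_t(a)}-N_x^a(t),$$

where $\ln t/0=\infty$ and $\ln t/\infty=0$. A challenger is *deficient* if $D_t(a)>0$.

MDP-DMED takes the leader if no challenger is deficient. Otherwise it takes the challenger with the largest $D_t(a)$. Ties are broken in any deterministic way.

### 3.2 Two Orders of Service

A *challenger-first rule* is any deterministic rule that takes a deficient challenger when there is one, and the leader otherwise. MDP-DMED is such a rule.

The *least-sampled rule* takes an action with the smallest count among the leader and the deficient challengers.

## 4 The Limits of Optimality

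### 4.1 Almost Every Transition Law

**Theorem 1.** *If $R$ is not degenerate, then Lebesgue almost every $P$ is tie-free and non-resonant. At every tie-free, non-resonant $P$, every challenger-first rule is asymptotically optimal.*

The proof is in Appendix A.1.

### 4.2 Rational Transition Laws

Every tie-free MDP has a policy with exactly one improving pair. For example, take a best non-optimal policy: any improving switch must turn it into $\sigma^*$.

Call $P$ *contestable* if it is tie-free and some policy $\sigma$ with exactly one improving pair $(x,a)$ satisfies

$$r_{x,a}+\min_y v^\sigma_y<\phi^\sigma+v_x^\sigma.\tag{3}$$

This says that the known reward of $a$ does not by itself settle the comparison with $\sigma(x)$. It holds, for instance, if $r_{x,a}<r_{x,\sigma(x)}$.

**Theorem 2.** *Let $P$ be tie-free, and let $\sigma$ have exactly one improving pair $(x,a)$. If $\alpha^\sigma(x,a;q)=0$ for some rational $q\in\Theta$, then every challenger-first rule satisfies*

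$$\liminf_T R_\pi(T)/\sqrt T>0.$$

*In particular, this holds whenever $R$ and $P$ are rational and $P$ is contestable.*

**Corollary 1.** *Fix rational rewards and a challenger-first rule. On a dense $G_\delta$ subset of the open set of contestable laws, $R_\pi(T)>\sqrt T/\ln T$ for infinitely many $T$.*

Both are proved in Appendix A.2. Thus optimality is typical in measure, while failure is typical in category. The next theorem shows that the exponent is sharp.

**Theorem 3.** *If $P$ is tie-free and every state has at most two actions, then every challenger-first rule satisfies $R_\pi(T)\le T^{1/2+o(1)}$.*

The proof is in Appendix A.3.

### 4.3 Tied Actions

**Theorem 4.** *There is a reward structure on two states, one with three actions and the other with one, such that the following holds. For every $\varepsilon>0$, there is a law $P$ with a unique optimal policy at which MDP-DMED satisfies*

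$$\liminf_T R_\pi(T)/T^{1-\varepsilon}>0.$$

The proof is in Appendix A.4. Estimation noise at one state makes two sub-optimal actions at the other state keep exchanging the lead. The one that trails always has a larger discrepancy than the optimal action.

### 4.4 Changing the Order of Service

**Theorem 5.** *The least-sampled rule is asymptotically optimal at every $P$, for every $R$.*

The proof is in Appendix A.5. Serving the least-sampled eligible action is not a new idea, and it appears in the exploration step of DEL. The theorem locates the failure in the order of service. The single-equation index of CKP loses nothing asymptotically and needs no forced estimation.

## 5 Performance on Two Examples

Take two states with rewards $0$ and $1$. The second has a single action. The first has two actions, which move to the second with probabilities $3/4$ and $1/2$. The initial estimate $(1/2,1/2)$ of the better action is already resonant. By Theorems 2 and 3, the regret is $T^{1/2+o(1)}$.

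The example simulated by CKP is the following.

| State | Row of $a_1$ | Reward | Row of $a_2$ | Reward |
|---|---|---|---|---|
| $x_1$ | (.04, .69, .27) | .13 | (.28, .68, .04) | .18 |
| $x_2$ | (.88, .01, .11) | .47 | (.26, .33, .41) | .71 |
| $x_3$ | (.02, .46, .52) | .89 | (.43, .35, .22) | .63 |

Listing policies by their action indices, the gains are:

| 121 | 221 | 122 | 222 | 111 | 211 | 112 | 212 |
|---|---|---|---|---|---|---|---|
| .716 | .690 | .536 | .527 | .470 | .385 | .356 | .330 |

The MDP is therefore tie-free, and $\sigma=221$ has the single improving pair $(x_1,a_1)$. Exactly,

$$v^\sigma=(0,5383,8419)/7834,\qquad \phi^\sigma=5407.32/7834.$$

For $q=(147,349,74)/570$ we have $0.13+q\cdot v^\sigma=\phi^\sigma$. Hence on this example

$$c\sqrt T\le R_{\text{MDP-DMED}}(T)\le T^{1/2+o(1)}$$

for some $c>0$ and all large $T$. Almost every perturbation of $P$ makes the algorithm asymptotically optimal. The constant $c$ given by our proof is extremely small, so there is no conflict with the plots of CKP at $T=10^4$.

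## 6 Conclusion and Future Work

The conjectured optimality of MDP-DMED holds almost everywhere and fails at every contestable rational instance. Over all instances, the supremum of its regret exponent is $1$. The least-sampled rule removes these failures at the same computational cost.

We have not proved Theorem 3 for more than two actions per state, where several resonant actions may compete for the lead. We also leave open whether a single instance can have regret $T^{1-o(1)}$.

## Appendix A. Proofs of the Theorems of Section 4

Each pair $(x,a)$ has an independent sequence of i.i.d. *draws* from $p_x^a$, and its $n$th use consumes the $n$th draw. Write $\hat p_x^a[n]$ for its estimate after $n$ draws. Norms are $\ell_1$ unless marked, $\mathbf 1_y$ is the point mass at $y$, and $p_{\min}$ is the smallest entry of $P$. The positive constants $c,C$ may change from line to line and never depend on a time parameter.

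For a pair $(x,a)$ improving for $\sigma$, put $\rho^\sigma_{x,a}=p_x^a\cdot v^\sigma-\alpha^\sigma(x,a)/2$. Maximizing over all such triples, define

$$\zeta_k=\max_{\sigma,x,a}\ \sup_{n\le k}\ nD(\hat p_x^a[n],v^\sigma,\rho^\sigma_{x,a}).$$

By Lemma 2(b), there is $\theta>1$ with

$$\mathbb P(\zeta_\infty\ge z)\le Ce^{-\theta z}.\tag{4}$$

### A.1 Proof of Theorem 1

The idea is that a poorly sampled leader has at most $\ln^2t$ samples. Without resonance, its margin is then too large to keep a heavily sampled challenger deficient.

**Step 1: almost every law is tie-free and non-resonant.** Fix $\sigma$, $x$ and $a\ne\sigma(x)$. Multiply $\alpha^\sigma(x,a;q)$ by the determinant of the linear system defining $(\phi^\sigma,v^\sigma)$, which is bounded and non-zero. The result is a polynomial $f_q$ in the free coordinates of $P$. Its degree is at most some fixed $k\ge1$, and its coefficients are affine in $q$.

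If all rows of $\sigma$ equal $p$, then

$$\alpha^\sigma(x,a;q)=r_{x,a}-r_{x,\sigma(x)}+\sum_y(q_y-p_y)\,r_{y,\sigma(y)}.$$

This vanishes for all $p$ only if $R$ is degenerate. So $f_q\not\equiv0$ for every $q$ in the closed simplex, and by compactness $\sup_P|f_q|\ge c$ uniformly in $q$. Taking $q=p_x^a$ also shows that ties form a null set.

The inequality of Brudnyi and Ganzburg (1973) states that a non-zero polynomial $f$ of degree at most $k$ on a convex body $K\subset\mathbb R^m$ satisfies

$$\operatorname{vol}\{u\in K:|f(u)|\le\delta\}\le4m\operatorname{vol}(K)\,(\delta/\sup\nolimits_K|f|)^{1/k}.$$

Apply it with $\delta=(n+1)^{-k(d+2)}$ to each of the at most $(n+1)^d$ points of $Q_n$. The resulting volumes are summable over $n$. Since each zero set is null, the Borel–Cantelli lemma gives non-resonance almost everywhere.

**Step 2: the optimal policy becomes good.** Let $F_t$ be the event that:

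1. every interval of at least $\sqrt t$ rounds in $[1,t]$ spends a fraction at least $p_{\min}/2$ in each state;
2. $\|\hat p_x^a[n]-p_x^a\|\le n^{-1/5}$ for every pair and every $n\ge(\ln t)^2/4$;
3. $\zeta_\infty<\ln(t/2)$.

Azuma's inequality, Lemma 2(a) and (4) give $\sum_t\mathbb P(F_t^c)<\infty$. Suppose $F_t$ holds and $t$ is large. Then all rounds in $[t/2,t]$ are regular in the sense of Lemma 3, with errors $o(1)$.

The good sets change only when an action that is not good is taken, or when some $\lceil\ln^2N_x\rceil$ changes. There are $O(\ln^2t)$ rounds of these two kinds. Hence some interval $J\subset[t/2,t]$ of length at least $ct/\ln^2t$ has constant good sets and uses only good actions.

By Lemma 3, $\sigma_s$ equals a fixed policy $\sigma$ on $J$, and only $\sigma$ is played there. In the second half of $J$, every row of $\sigma$ has at least $\sqrt t$ samples, and so has error at most $t^{-1/10}$.

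Consider a visit to $x$ in that half, and suppose the leader is $a\ne\sigma(x)$. By Lemma 3(b), $a$ is not good, so it has fewer than $\ln^2t$ samples. Since $\sigma(x)$ is played, it is deficient. By Lemma 1(a), the leader's margin is $O((\ln t)^{1/2}t^{-1/4})$. Therefore $|\alpha^\sigma(x,a;\hat p_x^a)|=O(t^{-1/10})$, which contradicts non-resonance.

So $\sigma(x)$ is the leader. Since it is played, no action is deficient. Every state is visited in the second half of $J$, so Lemma 3(c) shows that $\sigma$ has no improving pair. We have proved:

> **(G)** For large $t$, on $F_t$, the actions of $\sigma^*$ are good in round $t$. Moreover, every state $y$ is visited in some round $s\in[t/2,t]$ in which $\sigma_s=\sigma^*$, the leader is $\sigma^*(y)$, and no action is deficient.

**Step 3: counting.** Fix a pair with $\Delta(x,a)>0$, and fix $\eta>0$. On $F_t$ the good sets contain an optimal policy. So $\hat v_t=v^*+o(1)$, and the leader at $x$ has estimated value at least $\phi^*+v_x^*-o(1)$.

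By Lemma 1(a) there is $\varepsilon>0$ with the following property. If $t$ is large, $F_t$ holds and $\|\hat p_x^a-p_x^a\|\le\varepsilon$, then $a$ is not the leader and $1/\tilde{\mathbf K}_t(a)\le1/\mathbf K_{x,a}+\eta$. Such rounds account for at most $(1/\mathbf K_{x,a}+\eta)\ln T+1$ uses of $a$ up to time $T$.

The other uses have finite expected number, by Lemma 2(a) and the summability of $\mathbb P(F_t^c)$. Apply (2) and let $\eta\to0$. ∎

### A.2 Proof of Theorem 2 and Corollary 1

We first construct one finite history after which the algorithm follows $\sigma$. We then move the estimate of $a$ to $q$. The action $a$ is not sampled again while a certain martingale stays in a corridor, and the expected time spent there before $T$ is $\Omega(\sqrt T)$.

Write $b=\sigma(x)$, $v=v^\sigma$ and $\alpha=\alpha^\sigma$, all computed under $P$. By (1), a policy that avoids $a$ at $x$ has gain at most $\phi^\sigma$. Hence $\sigma^*(x)=a$ and $\Delta(x,b)>0$.

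Since $(p_x^a-q)\cdot v>0$, the vector $v$ is not constant. Let $y_-$ and $y_+$ minimize and maximize it, and put $H=v_{y_+}-v_{y_-}$. A *side pair* is a pair $(y,a')$ with $a'\ne\sigma(y)$. It is *$\gamma$-bad* if its estimate satisfies $\alpha(y,a';\hat p_y^{a'})\le-\gamma$.

**Step 1: establishing $\sigma$.** We claim there is $\gamma>0$ with the following property. For every $\varepsilon>0$, there are a constant $C_1$ and histories of arbitrarily large length $t$ at whose end:

- **(H1)** the estimates of the rows of $\sigma$ are within $\varepsilon$ of their true values;
- **(H2)** every side pair has count at most $C_1\ln t$;
- **(H3)** every side pair is $\gamma$-bad.

Obtain $P^\circ$ from $P$ by replacing $p_x^a$ with $(q+\mathbf 1_{y_-})/2$. Under $P^\circ$ all side pairs have negative advantage. By Lemma 2(a) there is $\beta>0$ such that, under every law near $P^\circ$, with probability at least $1/2$ all entries of all estimates ever formed are at least $\beta$. Let $2\gamma$ be the minimum of $\beta H$ and the absolute advantages of the side pairs under $P^\circ$.

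Since $P$ is tie-free, $R$ is not degenerate. By Theorem 1 we can choose a tie-free, non-resonant $P'$ as close to $P^\circ$ as we wish. Its optimal policy is $\sigma$. Under $P'$, with positive probability, all of the following hold:

- all estimated entries are at least $\beta$;
- $F_t$ occurs for all large $t$;
- the estimates of pairs used infinitely often converge to their rows in $P'$;
- (H2) holds infinitely often for some $C_1$, by Theorem 1 and Fatou's lemma.

Fix such a run. By (G), (H1) holds eventually. Side pairs used infinitely often are eventually $\gamma$-bad.

For a side pair $(y,a')$ used finitely often, $\tilde{\mathbf K}_s(a')\to\infty$ along the rounds supplied by (G). By Lemma 1(c), no row would give this pair a positive advantage under $P'$. If $P'$ is close enough to $P^\circ$, it follows that $\alpha(y,a';\mathbf 1_{y_+})\le\gamma$. Thus $\alpha(y,a';\hat p_y^{a'})\le\gamma-\beta H\le-\gamma$.

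This proves the claim. Every finite history possible under $P'$ also has positive probability under $P$.

**Step 2: steering the estimates.** Suppose (H1) and (H2) hold at a large time $t$, with $\varepsilon$ small. Counting transitions into each state shows that each has been visited at least $ct$ times. So $\sigma(y)$ is the only good action at each $y$, and $\hat v_t=v+O(\varepsilon)$.

A $\gamma$-bad pair then trails $\sigma(y)$ by at least $\gamma/2$. By Lemma 1(a) it has $\tilde{\mathbf K}_t\ge\kappa$ for a fixed $\kappa>0$. After increasing $C_1$ to at least $2/\kappa$, we conclude:

$$\text{under (H1) and (H2), using a }\gamma\text{-bad pair preserves (H2).}\tag{5}$$

Fix such an $\varepsilon$ and take a long history from Step 1 with tolerance $\varepsilon/2$. We continue it deterministically. Every use of a side pair leads to $y_-$, which preserves (H3).

For the rows of $\sigma$, use the centered counts $Z_y$ of Lemma 4. Choose target paths $\xi_y(n)$, indexed by the number of uses, that move straight from the current $Z_y$ to zero in steps of sup norm at most $p_{\min}$. For $y\ne x$ the path then stays at zero. If $\xi_x$ reaches zero at count $n'$, continue it by

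$$\xi_x(n)=p_{\min}(n-n')^{1/3}(\mathbf 1_{y_-}-\mathbf 1_{y_+}).$$

The increments of $np_y^{\sigma(y)}+\xi_y(n)$ are probability vectors. At each use, choose the next state whose count lags furthest behind this target. The lags sum to zero and stay above $-1$, so $Z_y-\xi_y$ is bounded. Thus (H1) persists, and so does (H2) by (5).

Let $M_t=M_t(q)$ be the martingale of Lemma 4. At every large time $t_0$ on this run,

$$\|Z(t_0)\|=O(t_0^{1/3}),\qquad ct_0^{1/3}\le m:=M_{t_0}\le Ct_0^{1/3}.$$

**Step 3: freezing the optimal action.** Write $q=(k_z/k)_z$ with positive integers $k_z$, and put $j=N_x^a(t_0)+1$. A string of draws with $jk_z-N^a_{x,z}(t_0)-1$ copies of each state $z$ brings the estimate of $a$ exactly to $q$. Its count is then $jk-d=O(\ln t_0)$. Increase $C_1$, independently of $t_0$, so that (H2) allows this count.

Condition on the history up to $t_0$ and on two further events:

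- the next draws of $(x,a)$ form this string;
- the future draws of every other side pair keep it $\gamma$-bad forever.

The second event has positive probability. For each pair it asks a random walk with drift $\alpha(y,a')+\gamma<0$, started at or below zero, to remain there. The conditioning does not affect the future draws of the rows of $\sigma$, so $Z$ and $M$ remain martingales.

For a small constant $\eta>0$, let $\tau$ be the first $t\ge t_0$ at which one of the following fails:

$$M_t>t^{1/4},\qquad M_t<\eta\sqrt{t\ln t},\qquad\|Z(t)\|\le t^{3/5}.\tag{6}$$

We show by induction that (H2) holds up to $\tau$. If it holds at $t<\tau$, Lemma 4 gives (H1) and $t\hat\alpha_t(q)=M_t+O(t^{1/5})$. So

$$0<\hat\alpha_t(q)<2\eta\sqrt{\ln t/t}.$$

If $X_t=x$ and $a$ has estimate $q$, then $a$ is the leader. For small $\eta$, Lemma 1(b) gives $\tilde{\mathbf K}_t(b)<\ln t/t$. Hence $b$ is deficient and $a$ is not taken.

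So $a$ never passes the end of its string, and (5) handles the other side pairs. This completes the induction. Lemma 4 now gives

$$N_x^b(t)\ge ct\qquad(t_0\le t\le\tau).\tag{7}$$

**Step 4: the duration.** Put $Y_t=M_{t\wedge\tau}$, which is positive and satisfies the hypotheses of Lemma 5 when $t_0$ is large. By (7) and the variance bound in Lemma 4, $\mathbb EY_u^2\ge c\,\mathbb E[u\wedge\tau]-Ct_0$. Lemma 5 therefore gives, for $u\ge t_0$,

$$\mathbb P(\tau\ge u)\le C(m/\sqrt u+t_0/u).$$

We bound $\mathbb E[Y_\tau;\,u\le\tau<2u]$ according to which inequality in (6) fails.

- The first contributes at most $Cu^{1/4}(m/\sqrt u+t_0/u)$.
- The second contributes at most $\mathbb EY_{2u}^5/(\eta^4u^2\ln^2u)\le Cm/\ln^2u$.
- The third contributes at most $Cu^2e^{-cu^{1/5}}$, by Azuma's inequality.

Summing over $u=2^it_0$ with $i\ge0$ gives

$$\mathbb E[Y_\tau;\tau<\infty]=O\big(mt_0^{-1/4}+t_0^{1/4}+m/\ln t_0\big).$$

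Fix $t_0$ so large that this is at most $m/2$. Since $\mathbb EY_T=m$, we get $\mathbb E[Y_T;\tau>T]\ge m/2$ for all $T\ge t_0$. Bounded increments and $m^2\le t_0$ give $\mathbb EY_T^2\le C\,\mathbb E[\tau\wedge T]$. By the Cauchy–Schwarz inequality,

$$\frac{m^2}{4}\le\mathbb EY_T^2\;\mathbb P(\tau>T)\le\frac{C\,(\mathbb E[\tau\wedge T])^2}{T}.$$

Thus $\mathbb E[\tau\wedge T]\ge c\sqrt T$. The conditioning event has a fixed positive probability, so (7) and (2) prove the lower bound.

Finally, suppose the data are rational and (3) holds. The affine function $\alpha(x,a;\cdot)$ has rational coefficients. It is positive at $p_x^a$ and negative at $\mathbf 1_{y_-}$. Its zero on the segment between them is a rational point of $\Theta$. ∎

For Corollary 1, note that $R_\pi(T)$ is continuous in $P$ for fixed $T$. For each $n$, the contestable laws with $R_\pi(T)>\sqrt T/\ln T$ for some $T\ge n$ form an open set. It contains all rational contestable laws, so it is dense among the contestable laws. Apply Baire's theorem. ∎

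### A.3 Proof of Theorem 3

We show that long sub-optimal play forces a martingale to stay almost non-negative on nearly all time scales. Put

$$\lambda=\ln T,\qquad\ell=e^{\lambda^{3/4}},\qquad n_*=\lceil\lambda^2\rceil,\qquad\Lambda=\lceil\lambda^{1/4}\rceil.$$

Let $E$ be the event that:

- every interval of at least $\ell/2$ rounds in $[1,T]$ spends a fraction at least $p_{\min}/2$ in each state;
- for every pair and every $n\le T$, the centered count vector of the first $n$ draws has norm at most $C\sqrt{n\lambda}$.

For suitable $C$ and large $T$, Azuma's inequality gives $\mathbb P(E^c)\le1/T$. On $E$, all rounds in $[\ell,T]$ are regular, since good actions have at least $\lambda^{3/2}/4$ samples.

**Step 1: reduction to a hitting time.** Call an action *established* once it has $n_*$ samples. It is then good until time $T$. For $t\ge\ell$, let $\bar\sigma_t$ be the optimal policy among established actions. It changes $O(1)$ times and can only improve.

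Delete the $O(\lambda^2)$ rounds in which an unestablished action is taken or a good set changes. On each remaining interval, $\sigma_t$ is constant and is played. If the interval has length at least $\ell$, every state is visited. All actions of $\sigma_t$ are then established, so $\sigma_t=\bar\sigma_t$.

Thus, outside at most $\ell^2$ *exceptional* rounds, $\sigma_t=\bar\sigma_t$ and this policy is played. Let $\tau$ be the first $t\ge\ell$ with $\bar\sigma_t=\sigma^*$, capped at $T$. Then $R_\pi(T)\le C(\mathbb E[\tau;E]+\ell^2)$.

Let $\mathcal G$ be generated by the first $n_*$ draws of every pair, and put $\zeta=\zeta_{n_*}$, which is $\mathcal G$-measurable. We will show that, uniformly in $u\le T$,

$$\mathbb P(\tau>u,\ E\mid\mathcal G)\le T^{o(1)}\sqrt{e^\zeta/u}.\tag{8}$$

Summing over $u$ and using (4) then proves the theorem.

**Step 2: ordinary blocks.** For each sub-optimal $\sigma$, fix an improving pair $(x,a)$. While $\bar\sigma_t=\sigma$, this pair is not established. Its estimate is therefore one of the $\mathcal G$-measurable vectors $q_n=\hat p_x^a[n]$ with $n\le n_*$.

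For $n\le n'$ we have $\|q_n-q_{n'}\|\le2(n'-n)/(n'+d)$. So the indices split into $O(\lambda^{2/3}\ln\lambda)$ consecutive groups, in each of which the estimates differ by $O(\lambda^{-2/3})$.

The non-zero numbers $|\alpha^\sigma(x,a;q_n)|$ lie in at most $d$ intervals of the form $[z,\ell z]$. Otherwise there would be $d+1$ of them, each more than $\ell$ times the previous one. The corresponding integer vectors $(n+d)q_n\in\mathbb Z^d$ satisfy a non-trivial integer relation with coefficients $O(\lambda^{2d})$, by Cramer's rule. The advantage is linear in $q$ on the simplex, so the numbers $(n+d)\alpha^\sigma(x,a;q_n)$ satisfy the same relation. Its largest term cannot be cancelled, a contradiction.

Work on $E\cap\{\tau>u\}$. Consider the blocks $[s,\Lambda s]$, where $s$ is a power of $\Lambda$ with $\max(e^\zeta,\ell^5)<s\le u/\Lambda^2$. Call a block *ordinary, with label $(\sigma,q)$*, if:

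1. $\bar\sigma_t=\sigma$ throughout $[s/\ell,\Lambda^2s]$;
2. throughout $[s,\Lambda^2s]$ the count of $(x,a)$ stays in one group, whose first estimate is $q$;
3. no number $|\alpha^\sigma(x,a;q_n)|$ lies in $[s^{-1/2}/\ell,\ \ell s^{-1/2}]$.

By the preceding counts, all but $O(\lambda^{3/4})$ blocks are ordinary. Consecutive ordinary blocks have the same label.

Take $t$ in an ordinary block. There is a non-exceptional visit $t'$ to $x$ with $0\le t'-t=O(\ell^2)$, at which $b=\sigma(x)$ is played. If $b$ were the leader, Lemma 3(c) would make $a$ deficient, and $b$ would not be played. As there are only two actions, $a$ is the leader and $b$ is deficient. By Lemmas 1(a) and 4, the current estimate $q_n$ satisfies

$$0\le\hat\alpha_{t'}(q_n)\le C\sqrt{\lambda/s}.$$

Apply Lemma 4 with $\|Z\|=O(\sqrt{t'\lambda})$ and $w=O(s/\ell)$. It gives $|\alpha^\sigma(x,a;q_n)|=O(\sqrt{\lambda/s})$. Condition 3 improves this to $|\alpha^\sigma(x,a;q_n)|<s^{-1/2}/\ell$. In particular, $v^\sigma$ is not constant. Lemma 4 now gives $M_{t'}(q_n)\ge-o(\sqrt s)$.

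Replacing $t'$ by $t$ costs $O(\ell^2)$, and replacing $q_n$ by $q$ costs $O(\lambda^{-2/3}\sqrt{\Lambda s\lambda})$. Both are $o(\sqrt s)$. Together with the count estimate in Lemma 4, this shows that the following event occurs:

$$H_s:\quad M_t(q)\ge-\sqrt s\ \text{ on }[s,\Lambda s],\ \text{ and }(x,b)\text{ is used at least }c\Lambda s\text{ times there}.$$

**Step 3: the cost of a block.** Put $W_s=1+\max(M_s(q),0)/\sqrt s$. Condition on $\mathcal G$ and on a history up to $s$ in which the actions of $\sigma$ are established. Then $M(q)$ is a martingale from time $s$ on. We claim that

$$\mathbb E[W_{\Lambda s};H_s]\le C\Lambda^{-1/2}W_s.\tag{9}$$

We may assume $M_s(q)\ge-\sqrt s$. Let $Y$ be $M(q)+2\sqrt s$, stopped when $M(q)$ first falls below $-\sqrt s$. Its initial value is $m\le2W_s\sqrt s$, so

$$\mathbb E[\max(M_{\Lambda s}(q),0);H_s]\le\mathbb EY_{\Lambda s}=m.$$

If $m^2\le\Lambda s$, the variance bound in Lemma 4 and Lemma 5 give

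$$c\Lambda s\,\mathbb P(H_s)\le\mathbb EY_{\Lambda s}^2\le Cm\sqrt{\Lambda s}.$$

So $\mathbb P(H_s)\le Cm/\sqrt{\Lambda s}$, and this bound is trivial if $m^2>\Lambda s$. This proves (9).

On $E$ we have $W_s\le C\sqrt\lambda$. By iterating (9), a run of $k$ ordinary blocks with a given label contributes a factor at most $C\sqrt\lambda\,(C\Lambda^{-1/2})^k$ to the probability.

There are $O(\lambda^{3/4})$ maximal runs, and $\lambda^{O(\lambda^{3/4})}=T^{o(1)}$ choices for their positions and labels. The total number $k$ of ordinary blocks is $o(\lambda)$ and satisfies $\Lambda^k\ge ue^{-\zeta}T^{-o(1)}$. Multiplying the factors and summing over the choices proves (8). ∎

### A.4 Proof of Theorem 4

Let $\delta\in(0,1/20)$ be irrational. State $1$ has reward $0$ and moves to state $0$ with probability $\beta=1/2-2\delta$. At state $0$, action $i$ has reward $r_i$ and moves to state $1$ with probability $p_i$, where

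$$(r_1,p_1)=(-1,\delta),\qquad(r_2,p_2)=(-3,1-\delta),\qquad(r_3,p_3)=(-5/2,\,7/8).$$

Policy $i$ has values $(0,h_i)$ and gain $-\beta h_i$, with $h_i=-r_i/(p_i+\beta)$. Since $h_3<2<h_1=h_2=:h$, action 3 is uniquely optimal.

Call a change of state a *success*. Let $n_i$ count the uses of action $i$, and let $m$ count the visits to state $1$. Put $e_i=\hat p_i-p_i$ for $i=1,2$, and $e_0=\hat\beta-\beta$.

The algorithm uses $\hat v=(0,\hat h)$, where $\hat h$ is the minimum of $-r_i/(\hat p_i+\hat\beta)$ over good actions. If $i\in\{1,2\}$ attains this minimum, then

$$\hat L(1)-\hat L(2)=\frac{W}{\hat p_i+\hat\beta},\qquad W=3e_1-e_2+2e_0.\tag{10}$$

If $\hat p_3\le1/2$, $\hat\beta\to\beta$ and $\hat h\to h$, then action 3 trails the leader by at least $1/2-o(1)$.

**Step 1: a history with balanced counts.** Prescribe the draws as follows. Action 3 never succeeds. State $1$ has $\lfloor\beta m\rfloor$ successes in its first $m$ draws. Action $i\in\{1,2\}$ has $\max(0,\lfloor p_i(n+2)\rfloor-6)$ successes in its first $n$ draws. For large counts,

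$$-6<(n_i+2)e_i\le-5,\qquad(m+2)|e_0|\le1.\tag{11}$$

On this run $\hat\beta\ge1/5$, so $\hat h\le15$ and $\hat L(1)-\hat L(3)\ge3/2-15/(n_3+2)$. By Lemma 1(a), $n_3=O(\ln t)$. State $0$ occupies a positive fraction of the rounds, so $n_1+n_2\ge ct$. It follows that $m\to\infty$ and $\hat h\to h$.

Suppose action $i\in\{1,2\}$ is used finitely often. Its final error $e_i$ is non-zero, because $p_i$ is irrational. If $e_i>0$, it eventually leads by a fixed margin, and the other of the two actions is used $O(\ln t)$ times. If $e_i<0$, the other action eventually leads while $i$ is deficient, by Lemma 1(c), so the other action stops being used. Both cases contradict $n_1+n_2\ge ct$. Hence $n_1,n_2\to\infty$.

Balancing the transitions between the states gives $\beta m=p_1n_1+p_2n_2+O(1)$. So eventually $n_2\le m\le3(n_1+n_2)$. By (11):

- If $n_1+2\ge10(n_2+2)$, then $0<W=O(1/n_2)$.
- If $n_2+2\ge10(n_1+2)$, then $0<-W=O(1/n_1)$.

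In either case the more sampled action leads, and the other is deficient by Lemma 1(b). The more sampled action is therefore not taken. Thus eventually $1/11\le n_1/n_2\le11$, and $\min(n_1,n_2,m)\ge t/60$.

**Step 2: oscillating noise.** Fix an integer $\Lambda\ge100$, put $\vartheta=1/(60\Lambda^2)$, and choose $\delta<\vartheta/(100\Lambda)$. Let $t_0=\Lambda^J$ with $J$ large. Condition on the first $t_0$ draws of all four pairs being those of Step 1.

Let $U_0(n)$, $U_1(n)$ and $U_2(n)$ be the centered numbers of successes in the first $n$ draws of state $1$, action 1 and action 2. For $j>J$, let $B_j$ be the event that, for all $n\in[\Lambda^{j-1},\Lambda^j]$,

$$|U_i(n)-U_i(\Lambda^{j-1})|\le2\sqrt{\delta\Lambda^j}\quad(i=1,2),\qquad|U_0(n)-U_0(\Lambda^{j-1})|\le3\Lambda^{j/2},$$

and that

$$(-1)^j\big(U_0(n)-U_0(\Lambda^{j-1})\big)\ge2\Lambda^{j/2}\qquad\text{for }n\in[\Lambda^j/2,\Lambda^j].$$

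The events $B_j$ are independent. Kolmogorov's inequality gives probability at least $3/4$ for each of the conditions on $U_1$ and $U_2$. Donsker's theorem applies to $U_0$, whose step variance lies in $[0.24,0.25]$. Hence, for large $J$, $\mathbb P(B_j)\ge c_0$ with an absolute constant $c_0>0$.

On these events, summing the geometric series gives, for counts at least $t_0/60$,

$$|e_i|\le3\sqrt{\delta\Lambda/n_i}\quad(i=1,2),\qquad|e_0|\le4\sqrt{\Lambda/m}.$$

It also gives $(-1)^je_0\ge\Lambda^{-j/2}$ during *phase $j$*, meaning the rounds with $\Lambda^j/2\le m\le\Lambda^j$.

**Step 3: action 3 is never served.** We show by induction on $t\ge t_0$ that $n_1,n_2\ge\vartheta m$ and that action 3 has not been used since $t_0$.

Assume this at time $t$. Actions 1 and 2 have at most $m+1$ successes together, and each has at least $\delta n_i/2$. Also $n_3\le t_0\le60m$. Hence $t\le Cm$, $n_i\ge t/C$ and $W=O(t^{-1/2})$, with constants independent of $J$.

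By (10) and Lemma 1(b), the trailing action among 1 and 2 has $D_t\ge ct\ln t-t$. By Lemma 1(a), $D_t(3)\le C\ln t$. For large $J$, the trailing action is therefore the one taken at state $0$.

During phase $j$,

$$|3e_1-e_2|\le12\sqrt{2\delta\Lambda/\vartheta}\;\Lambda^{-j/2}<2\Lambda^{-j/2}.$$

So $W$ has sign $(-1)^j$. Action 2 is taken throughout even phases, and action 1 throughout odd ones. Phase $j$ contains at least $\beta\Lambda^j/2-O(\Lambda^{j/2})\ge\Lambda^j/10$ visits to state $0$.

If $m\le\Lambda^2t_0$, then $n_i\ge t_0/60\ge\vartheta m$. If $\Lambda^j<m\le\Lambda^{j+1}$ with $j\ge J+2$, then phases $j-1$ and $j$ are complete, so $n_i\ge\Lambda^{j-1}/10\ge\vartheta m$. This closes the induction.

Up to time $T$, only the events $B_j$ with $j\le\lceil\log_\Lambda T\rceil$ are needed. So $n_1\ge T/C$ at time $T$ with probability at least $c\,c_0^{\log_\Lambda T}$. Take $\Lambda\ge c_0^{-1/\varepsilon}$ and apply (2). ∎

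### A.5 Proof of Theorem 5

Use the event $F_t$ and the interval $J$ from Appendix A.1. Their construction uses no assumption on ties or resonances. The pair $(\phi^{\sigma_s},v^{\sigma_s})$ is constant on $J$, since it is the unique solution of the optimality equations restricted to the good sets.

Only good actions are taken in $J$. An action that is not good has a smaller count than every good action at its state. So in $J$ it is never the leader and never deficient. By Lemma 3(c) there is no improving pair, and the restricted solution is $(\phi^*,v^*)$.

By Lemma 3(b), only optimal actions are taken in $J$. Each state therefore has an optimal action with at least $\sqrt t$ samples, and this action is good in round $t$. Step 3 of Appendix A.1 now applies unchanged. ∎

## Appendix B. Divergence and Martingale Lemmas

**Lemma 1.**

*(a) $D(p,v,\rho)$ is non-decreasing in $\rho$ and jointly lower semicontinuous for $p\in\Theta$. If $\rho>p\cdot v$, then $D(p,v,\rho)\ge(\rho-p\cdot v)^2/(2\|v\|_\infty^2)$.*

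*(b) If $p_0\in\Theta$ and $v_0$ is not constant, then $D(p,v,\rho)\le C(\rho-p\cdot v)^2$ near $(p_0,v_0,p_0\cdot v_0)$.*

*(c) If $\rho_0<\max_y v_{0,y}$, then $D(p,v,\rho)$ is bounded, uniformly in $p$, for $(v,\rho)$ near $(v_0,\rho_0)$.*

*Proof.* (a) Monotonicity is clear, and the bound follows from Pinsker's inequality. For semicontinuity, take a convergent subsequence of near-minimizers in the closed simplex. Then use that $\mathbf I$ is lower semicontinuous and that $\mathbf I(p,q)=\infty$ for $q\notin\Theta$.

(b) We may assume $\rho>p\cdot v$. Obtain $q$ from $p$ by moving mass $(\rho-p\cdot v)/(\max v-\min v)$ from a minimizer of $v$ to a maximizer. Then use $\mathbf I(p,q)\le\sum_y(p_y-q_y)^2/q_y$.

(c) One fixed $q\in\Theta$ is feasible throughout a neighborhood. ∎

**Lemma 2.** *Let $\hat p[n]$ be the estimate from $n$ draws of $p\in\Theta$.*

*(a) We have $\mathbb P(n\mathbf I(\hat p[n],p)\ge z)\le(n+1)^de^{-z}/\prod_yp_y$. The same bound holds for $\mathbb P(\|\hat p[n]-p\|\ge\varepsilon)$ with $z=n\varepsilon^2/2$.*

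*(b) If $\rho<p\cdot v$, there are $C$ and $\theta>1$ with $\mathbb P(\sup_nnD(\hat p[n],v,\rho)\ge z)\le Ce^{-\theta z}$.*

*Proof.* (a) Append $d$ further draws and require them to list the states in order. For $q\in Q_n$, this shows that $\mathbb P(\hat p[n]=q)\prod_yp_y$ is at most the probability that $n+d$ draws have empirical law $q$. By the method of types, that probability is at most $e^{-(n+d)\mathbf I(q,p)}$. Sum over $q$, and use Pinsker's inequality for the second claim.

(b) For a small fixed $\beta>0$, the vector $(1-\beta)p+\beta\hat p[n]$ is always feasible. By convexity, $D\le(1-\beta)\mathbf I(\hat p[n],p)$. Also, $D>0$ requires $\hat p[n]\cdot v<\rho$, which has probability at most $Ce^{-cn}$. Use (a) for $n\le2z/c$ and the last bound for larger $n$. The total is at most $C(1+z)^{d+1}e^{-z/(1-\beta)}+Ce^{-2z}$. ∎

**Lemma 3.** *For each $P$ there are $\varepsilon_0>0$ and $t_*$ with the following property. Call a round $t\ge t_*$ regular if every state has been visited at least $\sqrt t$ times and the largest error $\varepsilon$ among the estimates of good actions is at most $\varepsilon_0$. In a regular round, with $x=X_t$ and $\sigma=\sigma_t$:*

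*(a) $\sigma$ is optimal for the true MDP restricted to good actions, and $(\hat\phi_t,\hat v_t)=(\phi^\sigma,v^\sigma)+O(\varepsilon)$.*

*(b) A good action with $\alpha^\sigma(x,a)<0$ is neither the leader nor deficient.*

*(c) An action with $\alpha^\sigma(x,a)>0$ is not good. It is deficient if the leader is good, $N_x^a(t)\le k$ and $\ln t>\zeta_k$.*

*If $P$ is tie-free, the good sets determine $\sigma$, and $\sigma(x)$ is the only good action that can be taken.*

*Proof.* Gains and values are smooth functions of the rows. Good actions have non-positive estimated advantage, so their true advantage is at most $O(\varepsilon)$. There are finitely many true advantages, so (a) follows for small $\varepsilon_0$.

An action as in (b) trails $\sigma(x)$ by a fixed margin. By Lemma 1(a) its quota is $O(\ln t)$, while its count is at least $(\ln t)^2/4$.

The first claim in (c) follows from (a). A good leader has estimated value $\phi^\sigma+v_x^\sigma+O(\varepsilon)$. So every $q$ with $q\cdot v^\sigma\ge\rho^\sigma_{x,a}$ is feasible in the definition of $\tilde{\mathbf K}_t(a)$. Hence $\tilde{\mathbf K}_t(a)$ is finite and $N_x^a(t)\tilde{\mathbf K}_t(a)\le\zeta_k<\ln t$.

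The last statement follows from (a), (b) and (1). ∎

**Lemma 4.** *Fix $\sigma$, $x$ and $a\ne\sigma(x)$. Put $n_y=N_y^{\sigma(y)}(t)$ and*

$$Z_y(t)=\big(N^{\sigma(y)}_{y,z}(t)\big)_{z\in S}-n_yp_y^{\sigma(y)},\qquad\|Z\|=\sum_y\|Z_y\|.$$

*Let $w-1$ be the number of rounds before $t$ in which $\sigma$ was not followed. Let $\hat\alpha_t(q)$ be $\alpha^\sigma(x,a;q)$ computed from the estimated rows of $\sigma$.*

*There are vectors $g_y(q)$, affine in $q$, such that the martingale $M_t(q)=\sum_yg_y(q)\cdot Z_y(t)$ has the following properties, uniformly in $q\in\Theta$. If $(\|Z\|+w)/t$ is small enough, then $n_y=t\mu_y^\sigma+O(\|Z\|+w)$ and*

$$\hat\alpha_t(q)=\alpha^\sigma(x,a;q)+\frac{M_t(q)}t+O\!\left(\frac1t+\frac{\|Z\|(\|Z\|+w)}{t^2}\right).$$

*On vectors with sum zero, $g_x(q)$ acts as $-\chi(q)v^\sigma$ with $\chi(q)\ge1$. In particular, if $v^\sigma$ is not constant, each use of $(x,\sigma(x))$ gives $M(q)$ an increment with conditional variance at least $c>0$.*

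*Proof.* Counting entries into each state $z$ gives

$$n_z=\sum_y\big(n_yp_{y,z}^{\sigma(y)}+Z_{y,z}\big)+O(w),\qquad\sum_zn_z=t+O(w).$$

The stationary equations have a unique solution, so $n_y=t\mu_y^\sigma+O(\|Z\|+w)$. The error in row $y$ is $(Z_y+O(1))/(n_y+d)$. Taylor's formula gives the expansion, with $g_y(q)$ equal to the gradient of the advantage in row $y$, divided by $\mu_y^\sigma$.

Let $\phi'$ and $\mu'$ belong to the policy that switches to $a$ at $x$, with row $q$. They do not depend on $p_x^{\sigma(x)}$, and (1) gives $\alpha^\sigma(x,a;q)=(\phi'-\phi^\sigma)/\mu'_x$. Also by (1), the derivative of $\phi^\sigma$ in row $p_x^{\sigma(x)}$ along a zero-sum direction $u$ is $\mu_x^\sigma\,u\cdot v^\sigma$. So $\chi(q)=1/\mu_x'\ge1$. ∎

**Lemma 5.** *Let $Y$ be a martingale with $Y_0=m$, increments bounded by $B$, and $Y_t\ge B$ for all $t$. If $u\ge\max(t,m^2)$, then*

$$\mathbb EY_t^2\le Cm\sqrt u,\qquad\mathbb EY_t^5\le Cmu^2,$$

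*where $C$ depends only on $B$.*

*Proof.* The binomial theorem gives $\mathbb E[Y_{s+1}^k-Y_s^k]\le2^kB^2\,\mathbb EY_s^{k-2}$. Since $\mathbb EY_s=m$, the case $k=3$ gives $\mathbb EY_t^3\le m^3+Cmt\le Cmu$. The case $k=5$ then gives $\mathbb EY_t^5\le Cmu^2$. Finally, $\mathbb EY_t^2\le(\mathbb EY_t\;\mathbb EY_t^3)^{1/2}$. ∎
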